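# Optimal execution with time-varying cross-impact: sharp tests for well-posedness and price manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study price manipulation in the Almgren–Chriss model with $d$ assets and symmetric impact matrices that vary deterministically in time. The expected cost of a round trip is a friction minus a gain from falling permanent impact. We compare the best gain-to-friction ratio over all round trips with the best ratio over pump-and-dump strategies, which build one position and unwind it with least friction. The first is at most $2d$ times the second, and in continuous time the constant $2d$ is optimal for every $d$. With $N$ trading periods and positive definite one-period frictions, the worst factor over all numbers of assets is $(\ln N)/\pi+O(1)$, and the upper bound extends to bounded random impact. In continuous time we also define $d$ explicit numbers $\sigma_i$ such that, if $2\sum_i\sigma_i\le1$, the optimal liquidation is unique and always trades towards zero inventory in the metric of temporary impact. This threshold cannot be raised, even to guarantee only well-posedness.

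## 1. Introduction

Price impact is a major cost of trading a large portfolio. In the model of Almgren and Chriss (2001) it has a temporary part, paid on the current trade, and a permanent part, inherited by all later trades. A usable model should not reward a trader merely for moving prices. This requirement excludes profitable round trips (Huberman and Stanzl, 2004). In a stronger form it also excludes *transaction-triggered price manipulation*, where purchases lower the cost of a sell program (Alfonsi, Schied and Slynko, 2012).

Both defects can appear when liquidity changes during the day (Fruth, Schöneborn and Urusov, 2014; Alfonsi and Infante Acevedo, 2014). Palmari, Lillo and Eisler (2024) give sufficient conditions against them in the single-asset Almgren–Chriss model. They trace the danger to one mechanism: a trader buys while permanent impact is high and sells after it has fallen. They leave cross-impact open.

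For several assets, restrictions on time-homogeneous impact are given by Alfonsi, Klöck and Schied (2016), Mastromatteo et al. (2017), Schneider and Lillo (2019) and Abi Jaber, Neuman and Tuschmann (2024). Yinjun-Wang and Udell (2026) note that time-varying liquidity can make the cost indefinite, and use a modified cost that is always convex. We keep the original cost and ask when it is safe.

Applying the single-asset theory to each portfolio does not answer this question. We give a two-asset market that is manipulable by an arbitrarily wide margin, although every fixed portfolio is free of both defects. The question is then whether building a position and unwinding it still accounts for manipulation, or whether more elaborate strategies do much better.

Let $\Lambda$ be the largest gain-to-friction ratio of a round trip, so that the problem is well-posed exactly when $\Lambda<1$. Let $\Lambda_1$ be the largest ratio of a pump-and-dump strategy, which is explicit when permanent impact is non-increasing. Under the assumptions of Section 2 (symmetric impact matrices and positive definite frictions) we prove three results.

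1. For deterministic impact, $\Lambda_1\le\Lambda\le 2d\,\Lambda_1$. In continuous time the constant $2d$ is optimal, and tests with any fixed number of turning dates can still lose a factor arbitrarily close to $d$.
2. With $N$ periods, $\Lambda\le\big(1+\frac{2+\ln N}{\pi}\big)\Lambda_1$ for any number of assets, even when impact is bounded and random. This factor is optimal up to an additive constant.
3. For deterministic impact in continuous time, a closed-form eigenvalue condition ensures strong well-posedness in the multi-asset sense of Definition 2. Its threshold is optimal.

Mathematically, these are Hardy inequalities with two matrix weights. For $d=1$, criteria of this kind are classical (Hille, 1948; Muckenhoupt, 1972; Chen, 2000), and we claim no novelty there. The closest matrix result we know is the Carleson embedding theorem of Culiuc and Treil (2019). Its testing condition corresponds to one leg of a pump-and-dump, and its constant is polynomial in $d$.

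Our third result borrows their device of proving a one-parameter family of resolvent inequalities and extrapolating a polynomial. As we recall it, the sharp form of that step, with constant $4d^2$, is due to Nazarov. The second result uses the triangular truncation of matrices (Angelos, Cowen and Narayan, 1992; Mathias, 1993) and the factorization idea behind Arveson's (1975) distance formula. The first rests on a separate averaging argument.

Section 2 sets up the model. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. The cross-impact model and the Optimal Execution Problem

A trader liquidates a portfolio $Q\in\mathbb R^d$, and $\zeta$ denotes her inventory. The permanent impact $\theta$ and the temporary impact $\eta$ are symmetric $d\times d$ matrices. Impact and strategies are deterministic unless stated otherwise.

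Symmetric matrices are compared in the positive semidefinite order $\preceq$, and "non-increasing" refers to this order. We write $w=w^+-w^-$ for the spectral decomposition of a symmetric matrix into its positive and negative parts.

**Definition 1 (Well-posed).** The Optimal Execution Problem is *well-posed* if the expected cost has a unique minimizer for every $Q$.

The minimizer is then linear in $Q$, and so depends continuously on it.

### 2.1. The discrete time framework

There are $N\ge2$ trades $\xi_k=\zeta_k-\zeta_{k-1}$, with $\zeta_0=Q$ and $\zeta_N=0$. Prices follow $S_k=S_{k-1}+\theta_k\xi_k+\varepsilon_k$, where the $\varepsilon_k$ are square-integrable martingale differences. Trade $k$ is executed at $S_{k-1}+\eta_k\xi_k$. Put
$$h_k=\eta_k-\tfrac12\theta_k,\qquad w_k=\tfrac12(\theta_k-\theta_{k+1}).$$
We assume $h_k\succ0$, the matrix form of the usual condition $\eta>\theta/2$. Summation by parts turns the expected implementation shortfall into
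$$\mathcal C(\zeta)=\sum_{k=1}^N\big(\xi_k^\top\eta_k\xi_k-\zeta_k^\top\theta_k\xi_k\big)=\tfrac12Q^\top\theta_1Q+\mathcal K(\zeta)-\mathcal G(\zeta), \tag{1}$$
where the *friction* and the *gain* are
$$\mathcal K(\zeta)=\sum_{k=1}^N\xi_k^\top h_k\xi_k+\sum_{k=1}^{N-1}\zeta_k^\top w_k^-\zeta_k,\qquad \mathcal G(\zeta)=\sum_{k=1}^{N-1}\zeta_k^\top w_k^+\zeta_k .$$

### 2.2. The continuous time framework

On $[0,T]$, let $\theta$ be continuously differentiable and let $\eta$ be continuous and positive definite. Strategies are paths $\zeta\in H^1([0,T];\mathbb R^d)$ with $\zeta_0=Q$ and $\zeta_T=0$. The price has drift $\theta_t\dot\zeta_t$, and trades are executed at $S_t+\eta_t\dot\zeta_t$. With $w_t=-\dot\theta_t/2$, the expected cost is
$$\mathcal C(\zeta)=\int_0^T\big(\dot\zeta^\top\eta\dot\zeta-\zeta^\top\theta\dot\zeta\big)dt=\tfrac12Q^\top\theta_0Q+\mathcal K(\zeta)-\mathcal G(\zeta), \tag{2}$$
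where
$$\mathcal K(\zeta)=\int_0^T\big(\dot\zeta^\top\eta\dot\zeta+\zeta^\top w^-\zeta\big)dt,\qquad \mathcal G(\zeta)=\int_0^T\zeta^\top w^+\zeta\,dt .$$

Monotonicity of each holding depends on which portfolios are called assets. We use a notion that does not.

**Definition 2 (Strongly well-posed).** The continuous time problem is *strongly well-posed* if it is well-posed and, for every $Q$, the optimal strategy satisfies $\zeta_t^\top\eta_t\dot\zeta_t\le0$ for all $t$.

For $d=1$ this says that an optimal sell program never buys, as in Palmari, Lillo and Eisler (2024). If $\eta_t$ is a multiple of the identity, it says that $|\zeta_t|$ never increases.

### 2.3. Round trips and pump-and-dump strategies

A *round trip* is a strategy with $Q=0$. Round trips form a Hilbert space $\mathcal H$ with squared norm $\mathcal K$. Define
$$\Lambda=\sup_{\zeta\in\mathcal H\setminus\{0\}}\frac{\mathcal G(\zeta)}{\mathcal K(\zeta)},\qquad\text{and in continuous time}\qquad \Lambda_*=\sup_{\zeta\neq0,\ \zeta_T=0}\frac{\mathcal G(\zeta)}{\int_0^T\dot\zeta^\top\eta\dot\zeta\,dt}.$$
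The following reduction is standard.

**Proposition 1.**

(i) *In both frameworks, the problem is well-posed if and only if $\Lambda<1$. A round trip with negative cost exists if and only if $\Lambda>1$.*

(ii) *In continuous time, $\Lambda_*\le1$ implies strong well-posedness. The converse holds if $\theta$ is non-increasing.*

**Definition 3 (Pump-and-dump).** For an interior date $t$ and a position $x$, the *pump-and-dump* through $x$ at $t$ is the round trip of least friction with $\zeta_t=x$.

These strategies form a $d$-dimensional space $E_t$, the orthogonal complement of $\{\zeta\in\mathcal H:\zeta_t=0\}$. Let $\lambda_1(t)\ge\dots\ge\lambda_d(t)\ge0$ be the eigenvalues of $\mathcal G$ relative to $\mathcal K$ on $E_t$. Let $\Lambda_k$ be the supremum of $\mathcal G/\mathcal K$ over $E_{t_1}+\dots+E_{t_k}$ and over all choices of $k$ *turning dates*. In particular $\Lambda_1=\sup_t\lambda_1(t)$.

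When $\theta$ is non-increasing, these objects are explicit. In continuous time put
$$U_t=\int_0^t\eta_s^{-1}ds,\qquad V_t=\int_t^T\eta_s^{-1}ds .$$
The vector $\eta\dot\zeta$ is constant on each leg of a pump-and-dump. Hence $\zeta_s=U_sU_t^{-1}x$ for $s\le t$ and $\zeta_s=V_sV_t^{-1}x$ for $s\ge t$. Its friction is $x^\top K_tx$ and its gain is $x^\top G_tx$, where
$$K_t=U_t^{-1}+V_t^{-1},\qquad G_t=U_t^{-1}\Big(\int_0^tU_sw_sU_s\,ds\Big)U_t^{-1}+V_t^{-1}\Big(\int_t^TV_sw_sV_s\,ds\Big)V_t^{-1}. \tag{3}$$
The $\lambda_i(t)$ are the eigenvalues of $K_t^{-1}G_t$.

## 3. Well-posedness of the multi-asset Optimal Execution Problem

### 3.1. Motivating examples

**Example 1 (Constant temporary and linearly decreasing permanent impact).** Let $\eta$ and $w\succeq0$ be constant, and let $\gamma$ be the largest eigenvalue of $\eta^{-1}w$. Diagonalizing the two matrices simultaneously gives
$$\Lambda=\frac{\gamma T^2}{\pi^2},\qquad \Lambda_1=\frac{\gamma T^2}{12}.$$
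We recover the condition $\sqrt\gamma\,T<\pi$ of Palmari, Lillo and Eisler (2024). Here a pump-and-dump is nearly optimal for every $d$.

**Example 2 (Every portfolio is safe, but the market is not).** Take $d=2$, $T=2\pi$, $0<\epsilon<1$ and $e_t=(\cos t,\sin t)^\top$. Set
$$\eta_t=I-(1-\epsilon)e_te_t^\top,\qquad \theta_t=(1-2\omega t)I,\qquad \omega=\frac{\sqrt\epsilon}{4\pi^2}.$$
A trader restricted to multiples of a unit vector $x$ faces a single-asset model with $\int_0^T(x^\top\eta_tx)^{-1}dt=2\pi/\sqrt\epsilon$. By Cauchy–Schwarz, that model has $\Lambda_*\le 2\pi\omega\cdot2\pi/\sqrt\epsilon=1$. It is therefore strongly well-posed for every $x$.

The round trip $\zeta_t=(\sin t,1-\cos t)^\top$, however, always trades in the liquid direction $e_t$. Its friction is $2\pi\epsilon$ and its gain is $4\pi\omega$. Hence $\Lambda\ge1/(2\pi^2\sqrt\epsilon)$, which is unbounded as $\epsilon\to0$.

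### 3.2. The role of the number of assets

Pump-and-dump tests cannot fail in this way.

**Proposition 2.** *For deterministic impact, in discrete or continuous time,*
$$\Lambda_1\ \le\ \Lambda\ \le\ 2\sup_t\sum_{i=1}^d\lambda_i(t)\ \le\ 2d\,\Lambda_1 . \tag{4}$$

For non-increasing $\theta$ in continuous time, this gives an explicit criterion through (3). The problem is well-posed if $2\sup_t\operatorname{tr}(K_t^{-1}G_t)<1$, and it is ill-posed unless $G_t\prec K_t$ for every $t$. The impact matrices need not commute, and their condition numbers play no role.

**Proposition 3.** *Fix $d\ge1$ and $k\ge1$. Over continuous time models with $d$ assets and positive definite, non-increasing, non-constant $\theta$,*
$$\sup\frac{\Lambda}{\Lambda_1}=2d,\qquad d\le\sup\frac{\Lambda}{\Lambda_k}\le2d .$$

In this class, multiplying $\eta$ by a constant divides $\Lambda$ and $\Lambda_k$ by the same constant. So if no pump-and-dump is profitable, multiplying temporary impact by $2d$ removes every profitable round trip, and no smaller factor always does. Moreover, for each $k$ there is a manipulable two-asset market in which no strategy with $k$ turning dates is profitable.

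**Remark 1 (Asymmetric cross-impact).** In continuous time, let $\theta=\theta^s+\theta^a$ have an antisymmetric part $\theta^a$. Put $J=\frac12\eta^{-1}(\theta^a)^\top$ and $w=-\dot\theta^s/2+J^\top\eta J$. Completing the square shows that (2) holds with $\dot\zeta-J\zeta$ in place of $\dot\zeta$ in $\mathcal K$. By Gronwall's lemma, $\mathcal K$ is still equivalent to the squared $H^1$ norm on round trips. Propositions 1(i) and 2 hold for this friction and gain, with the same proofs.

### 3.3. The role of the number of trading periods

On a finite grid there is a second bound, which does not involve $d$. It also covers *random impact*, by which we mean the following variant of Section 2.1.

The matrices $\theta_k,\eta_k$ are bounded and $\mathcal F_{k-1}$-measurable, and the $h_k$ are uniformly positive definite. The trades $\xi_k$ are square-integrable and $\mathcal F_{k-1}$-measurable. We set $w_k=\frac12\mathbb E[\theta_k-\theta_{k+1}\mid\mathcal F_{k-1}]$ and take expectations in $\mathcal K$ and $\mathcal G$. The expected cost of a round trip is still $\mathcal K-\mathcal G$. In Definition 3, $x$ ranges over square-integrable $\mathcal F_{t-1}$-measurable positions.

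**Proposition 4.** *With $N$ periods, any number of assets, and deterministic or random impact,*
$$\Lambda\le L_N\,\Lambda_1,\qquad L_N=1+\frac{2+\ln N}{\pi}. \tag{5}$$

**Proposition 5.** *Let $N\ge3$, and consider deterministic $N$-period models with positive definite, non-increasing $\theta$.*

(i) *There is such a model with $N-1$ assets and $\Lambda/\Lambda_1\ge(\ln N-\frac32)/\pi$.*

(ii) *For every $d$, there is such a model with $d$ assets and $\Lambda/\Lambda_1\ge\min\{d,\lfloor\log_2(N-1)\rfloor\}/(32\pi)$.*

The worst loss of the pump-and-dump test is therefore $(\ln N)/\pi+O(1)$ when $d$ is unrestricted. For deterministic impact and given $d$ and $N$, it has order $\min\{d,\ln N\}$. A large loss requires both many assets and many time scales.

### 3.4. Monotonicity and transaction-triggered price manipulation

We return to continuous time. Let $\Phi_t=\int_0^tw_s^+ds$, which equals $(\theta_0-\theta_t)/2$ for non-increasing $\theta$. Define $\sigma_1\ge\dots\ge\sigma_d\ge0$ by
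$$\sigma_i^2=\max_{0\le t\le T}\ \big(i\text{-th largest eigenvalue of }V_t\Phi_t\big). \tag{6}$$
The matrix $V_t\Phi_t$ is the liquidity still to come, multiplied by half the fall in permanent impact so far.

**Proposition 6.** *For every continuous time model of Section 2.2,*
$$\sigma_1\le\sqrt{\Lambda_*}\le2(\sigma_1+\dots+\sigma_d). \tag{7}$$
*Hence the problem is strongly well-posed if $2\sum_i\sigma_i\le1$. If $\theta$ is non-increasing, strong well-posedness requires $\sigma_1\le1$.*

Under the sufficient condition, (2) shows that every liquidation costs at least $\frac12Q^\top\theta_0Q$. Negative costs are then impossible when $\theta_0\succeq0$. If $\Phi_T$ has rank $r$, only $r$ terms of the sum are non-zero.

**Proposition 7.** *Let $s_1\ge\dots\ge s_d>0$ satisfy $2\sum_is_i>1$. There is a continuous time model with positive definite, non-increasing $\theta$ that has $\sigma_i\le s_i$ for all $i$ and admits a round trip with negative cost.*

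**Remark 2 (Linear systems).** Consider $\dot x=A_tx+B_tu$, $y=C_tx$ on $[0,T]$, with continuous coefficients and $x_0=0$. Inequality (7) implies that the $L^2$ norm of $u\mapsto y$ is at most twice the sum of the maxima over time of the Hankel singular values. For time-invariant systems this is the bound of Enns (1984) and Glover (1984), and Proposition 7 adapts its classical extremal example with widely separated poles. The time-varying bounds that we know involve the variation of the singular values or assume their monotonicity (Lall and Beck, 2003; Sandberg and Rantzer, 2004). Those papers also bound the error of reduced models, which we do not.

## 4. Numerical examples

All values in this section come from closed formulas.

**Example 3 (Intraday grids).** For a trading day of six and a half hours, (5) gives the following factors for any number of assets.

| Period length | 30 min | 5 min | 1 min | 1 s |
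|---|---|---|---|---|
| $N$ | 13 | 78 | 390 | 23,400 |
| $L_N$, rounded up | 2.46 | 3.03 | 3.54 | 4.84 |

On a one-minute grid, for instance, no round trip is profitable if every pump-and-dump recovers at most 28% of its friction.

**Example 4 (Exponentially decreasing impacts).** Take $d=1$, $T=1$, $\theta_t=e^{-\alpha t}$ and $\eta_t=\kappa e^{-\alpha t}$. The Euler–Lagrange equation has constant coefficients, and the maximum in (6) is at $t=1/2$. This gives
$$\Lambda=\frac{2\alpha}{\kappa(\alpha^2+4\pi^2)},\qquad \sigma_1^2=\frac{(e^{\alpha/2}-1)^2}{2\kappa\alpha}.$$
For $\alpha=5$, the exact threshold for well-posedness is $\kappa\approx0.155$. The condition $\alpha e^\alpha<2\kappa\pi^2$ of Palmari, Lillo and Eisler (2024) needs $\kappa$ above about $37.6$, whereas $2\Lambda_1<1$ holds as soon as $\kappa>0.311$. By Proposition 6, the problem is strongly well-posed for $\kappa\ge50.1$ and is not for $\kappa\le12.5$.

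## 5. Conclusion

With time-varying cross-impact, safety of every fixed portfolio does not imply safety of the market. Pump-and-dump strategies do control all round trips. For deterministic impact in continuous time they lose a factor of exactly $2d$ in the worst case. On $N$ periods, with an unrestricted number of assets, the worst loss is $(\ln N)/\pi+O(1)$. In continuous time, the condition $2\sum_i\sigma_i\le1$ is a closed-form guarantee of strong well-posedness with an optimal threshold.

The extremal models have impact matrices that vary over many orders of magnitude, so calibrated models may well lose less. We do not know whether a bound linear in $d$ holds for random impact when turning dates are stopping times.

## Appendix A. Proofs

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and $\Pi_t$ for the orthogonal projection onto $E_t$. The measure $\mu$ is Lebesgue measure on $(0,T)$ or counting measure on $\{1,\dots,N-1\}$.

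### A.1. Proof of Proposition 1

(i) A round trip costs $\mathcal K-\mathcal G$, which gives the second claim. If $\Lambda<1$, this form is coercive on $\mathcal H$. The strategies for a given $Q$ form a translate of $\mathcal H$, so there is a unique minimizer.

The form $\mathcal G$ is weakly continuous on $\mathcal H$, so $\Lambda$ is attained at some $\phi\ne0$. If $\Lambda\ge1$, the function $c\mapsto\mathcal C(\zeta+c\phi)$ is concave on $\mathbb R$ for every $\zeta$. There is then no unique minimizer.

(ii) Put $F_t(\zeta)=\int_t^T(\dot\zeta^\top\eta\dot\zeta-\zeta^\top w\zeta)ds$. An optimal strategy solves $(\eta\dot\zeta)'+w\zeta=0$, with $\eta\dot\zeta$ continuously differentiable. Integration by parts gives
$$F_t(\zeta)=-\zeta_t^\top\eta_t\dot\zeta_t\qquad\text{for optimal }\zeta. \tag{8}$$

Let $\Lambda_*\le1$. For any $\zeta$ with $\zeta_T=0$, apply this bound to $s\mapsto\zeta_{s\vee t}$. This gives $F_t(\zeta)\ge0$.

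Clearly $\Lambda\le\Lambda_*\le1$. If $\Lambda=1$, then $F_0(\phi)=0$, so $\phi$ minimizes $F_0$ with the initial value left free. It solves the Euler–Lagrange equation with $\phi_0=0$ and with the natural boundary condition $\eta_0\dot\phi_0=0$. This forces $\phi=0$, a contradiction. So the problem is well-posed, and (8) makes it strongly well-posed.

Conversely, let $w=w^+$ and let the problem be strongly well-posed. Given $\zeta$ with $\zeta_T=0$, let $\zeta^*$ be optimal for $Q=\zeta_0$. Then $F_0(\zeta)\ge F_0(\zeta^*)\ge0$ by (8). Hence $\Lambda_*\le1$. ∎

### A.2. A splitting lemma

**Lemma 1.** *Let $s\le r\le t$ be interior dates, $X\in E_s$ and $Y\in E_t$. Then $\langle X,Y\rangle=\langle\Pi_rX,\Pi_rY\rangle$. This also holds for random impact.*

*Proof.* A round trip that vanishes at $r$ is the sum of one that vanishes from $r$ onwards and one that vanishes up to $r$. These two are orthogonal, because $\mathcal K$ is local in time. So $E_r^\perp=\mathcal H^-\oplus\mathcal H^+$, with the two summands in this order.

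Elements of $\mathcal H^+$ vanish at $s$, so $X\perp\mathcal H^+$ and $X-\Pi_rX\in\mathcal H^-$. In the same way $Y-\Pi_rY\in\mathcal H^+$. The two residuals are therefore orthogonal. ∎

### A.3. Proof of Proposition 2

Only the middle inequality needs proof. The idea is to measure time by accumulated gain, and to split each pair of dates at their midpoint in this clock.

Let $\tau=\sup_t\sum_i\lambda_i(t)$. Fix $\zeta\in\mathcal H$ with $\|\zeta\|=1$ and $g=\mathcal G(\zeta)>0$, and put $\rho_t=\zeta_t^\top w_t^+\zeta_t$. Where $\rho_t>0$, define $\gamma_t\in\mathcal H$ by
$$\langle\gamma_t,x\rangle=\zeta_t^\top w_t^+x_t/\rho_t\qquad(x\in\mathcal H).$$
This functional vanishes when $x_t=0$, so $\gamma_t\in E_t$. The product $\rho_t\|\gamma_t\|$ is bounded in $t$. By the definition and by Cauchy–Schwarz for $w_t^+$,
$$\langle\gamma_t,\zeta\rangle=1,\qquad \rho_t\langle\gamma_t,x\rangle^2\le x_t^\top w_t^+x_t . \tag{9}$$

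The measure $\rho\,d\mu$ has mass $g$. Let $u\mapsto t(u)$, $0<u<g$, be its quantile function. It is non-decreasing and carries Lebesgue measure to $\rho\,d\mu$. Put $Y_u=\gamma_{t(u)}$, an integrable $\mathcal H$-valued function.

For any interior date $r$, take an orthonormal basis $x^1,\dots,x^d$ of $E_r$. By (9),
$$\int_0^g\|\Pi_rY_u\|^2du=\sum_j\int\rho_t\langle\gamma_t,x^j\rangle^2d\mu(t)\le\sum_j\mathcal G(x^j)=\sum_i\lambda_i(r)\le\tau . \tag{10}$$

Let $X=\int_0^gY_u\,du$. By (9), $\langle X,\zeta\rangle=g$, so $g^2\le\|X\|^2$. For $u,v\in(0,g)$ put $m=(u+v)/2$. The date $t(m)$ lies between $t(u)$ and $t(v)$, so Lemma 1 gives
$$\langle Y_u,Y_v\rangle=\langle\Pi_{t(m)}Y_u,\Pi_{t(m)}Y_v\rangle\le\tfrac12\|\Pi_{t(m)}Y_u\|^2+\tfrac12\|\Pi_{t(m)}Y_v\|^2 .$$
Integrate over $u$ and $v$ and use their symmetry. Then replace the variable $v$ by $m$, so that $dv=2\,dm$. With (10),
$$g^2\le\int_0^g\!\!\int_0^g\|\Pi_{t(m)}Y_u\|^2\,dv\,du\le2\int_0^g\!\!\int_0^g\|\Pi_{t(m)}Y_u\|^2\,du\,dm\le2g\tau .$$
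Hence $g\le2\tau$. ∎

### A.4. A family of models

Propositions 3 and 5 use the same construction. Fix rates $c_a>0$ and weights $m_a\ge0$ for $a=1,\dots,d$, and put $f(u)=\sum_am_ae^{-c_au}$.

In discrete time let $\mathbb T=\{1,\dots,N-1\}$ and $\chi=1$. In continuous time let $T>4$ and $\mathbb T=[1,T-1]$. There $\chi$ is continuous with values in $[0,1]$, vanishes outside $\mathbb T$, and equals one on $[2,T-2]$.

For each asset choose a function $u^a$ that increases strictly from $0$ at the initial date to $1$ at the final date, with
$$\ell^a_t:=\tfrac12\ln\frac{u_t^a}{1-u_t^a}=c_at\qquad(t\in\mathbb T).$$
In continuous time take $u^a$ of class $C^1$ with positive derivative, and set $\eta_t=\operatorname{diag}(1/\dot u^a_t)$. In discrete time set $h_k=\operatorname{diag}(1/(u^a_k-u^a_{k-1}))$. In both cases let
$$w_t=b_tb_t^\top,\qquad b_t^a=\chi_t\sqrt{\frac{m_a}{u_t^a(1-u_t^a)}}\quad\text{on }\mathbb T,\qquad b_t=0\quad\text{elsewhere}.$$
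With terminal value $I$, this determines a positive definite, non-increasing $\theta$. In discrete time we then put $\eta_k=h_k+\theta_k/2$.

Round trips in different assets are orthogonal. The round trip $s\mapsto u^a_{s\wedge t}(1-u^a_{s\vee t})$ in asset $a$ represents the functional $\zeta\mapsto\zeta_t^a$, and its squared norm is $u_t^a(1-u_t^a)$. Let $e_t^a$ be its normalization. Then $(e_t^a)_a$ is an orthonormal basis of $E_t$, and
$$\langle e_s^a,e_t^a\rangle=e^{-|\ell_s^a-\ell_t^a|},\qquad \mathcal G(\zeta)=\int\langle\Gamma_t,\zeta\rangle^2d\mu(t),\qquad \Gamma_t=\chi_t\sum_a\sqrt{m_a}\,e_t^a . \tag{11}$$

An operator and its adjoint have the same norm. So the supremum of $\mathcal G/\mathcal K$ over the range of an orthogonal projection $\Pi$ is the norm of the operator on $L^2(\mu)$ with kernel $\langle\Pi\Gamma_s,\Pi\Gamma_t\rangle$. In particular, for $r\in\mathbb T$,
$$\Lambda=\big\|\chi_s\chi_tf(|s-t|)\big\|_{\rm op},\qquad \lambda_1(r)=\big\|\chi_s\chi_tf(|s-r|+|t-r|)\big\|_{\rm op}. \tag{12}$$

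### A.5. Proof of Proposition 3

The upper bounds follow from Proposition 2. For the lower bounds, use the continuous time family with $c_a=\epsilon^a$ and $m_a=c_a/2$, where $0<\epsilon<1$. Rescaling time preserves all the ratios, so we may take $T$ large.

We have $\int_{\mathbb R}f(|u|)du=d$. Testing (12) on the indicator of $[2,T-2]$ gives $\liminf_{T\to\infty}\Lambda\ge d$.

*One turning date.* Let $\bar r$ be the point of $\mathbb T$ nearest to $r$. Since $\ell^a$ is increasing,
$$0<\langle e_s^a,e_r^a\rangle\le e^{-c_a|s-\bar r|}\qquad(s\in\mathbb T). \tag{13}$$
So the matrix of $\mathcal G$ in the basis $(e_r^a)_a$ has non-negative entries, bounded by
$$\sqrt{m_am_b}\int_{\mathbb R}e^{-(c_a+c_b)|u|}du=\frac{\sqrt{c_ac_b}}{c_a+c_b}.$$
This equals $1/2$ on the diagonal and is at most $\sqrt\epsilon$ off it. Hence $\Lambda_1\le\frac12+(d-1)\sqrt\epsilon$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\sup\Lambda/\Lambda_1\ge2d$.

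*Several turning dates.* Let $R$ be a set of at most $k$ dates, and let $\Pi$ project onto $\sum_{r\in R}E_r$. It acts asset by asset. Suppose $s\in\mathbb T$ lies between consecutive dates $l<r$ of $R$, and put $p=\langle e_s^a,e_l^a\rangle$ and $q=\langle e_s^a,e_r^a\rangle$. Then
$$\Pi e_s^a=\frac{p(1-q^2)}{1-p^2q^2}\,e_l^a+\frac{q(1-p^2)}{1-p^2q^2}\,e_r^a ,$$
because by (11) the residual is orthogonal to every $e_t^a$ with $t\le l$ or $t\ge r$. The two coefficients are at most $p$ and $q$. If all of $R$ lies on one side of $s$, then $\Pi e_s^a$ is the projection onto the nearest date. In every case, (13) gives
$$\|\Pi e_s^a\|\le\psi_a(s):=\sum_{r\in R}e^{-c_a|s-\bar r|},\qquad \int\psi_a\le\frac{2k}{c_a}.$$

The operator with kernel $\langle\Pi\Gamma_s,\Pi\Gamma_t\rangle$ is $\sum_aS_a$, where $S_a\succeq0$ has kernel $m_a\chi_s\chi_t\langle\Pi e_s^a,\Pi e_t^a\rangle$. Removing $\Pi$ can only increase the norm, so $\|S_a\|\le m_a\int_{\mathbb R} e^{-c_a|u|}du=1$.

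For $a<b$, bound the kernel of $S_a$ by $m_a\psi_a(s)\psi_a(t)$ and that of $S_b$ by $m_b$. This yields
$$\|S_a^{1/2}S_b^{1/2}\|^2\le\operatorname{tr}(S_aS_b)\le m_am_b\Big(\frac{2k}{c_a}\Big)^2\le k^2\epsilon .$$
The norm of $\sum_aS_a$ equals that of the block operator $[S_a^{1/2}S_b^{1/2}]_{a,b}$. Therefore $\Lambda_k\le1+(d-1)k\sqrt\epsilon$, and the same limits give $\sup\Lambda/\Lambda_k\ge d$. ∎

### A.6. Proof of Proposition 4

Let $n=N-1$, and put $M_{ij}=\frac12(1+\operatorname{sgn}(i-j))$ for $1\le i,j\le n$, with $\operatorname{sgn}0=0$.

*Step 1: a factorization of $M$.* For $1\le l\le n$ put $x_l=(2l-1)\pi/(2n)$ and $\kappa_l=\cot(x_l)/(2n)$. For integers $k\ge1$,
$$\cot x\,\sin2kx=1+2\sum_{p=1}^{k-1}\cos2px+\cos2kx .$$
Also $\sum_l\cos2px_l=0$ for $1\le p\le n-1$. Hence
$$M_{ij}=\tfrac12+\sum_l\kappa_l\sin\big(2x_l(i-j)\big)=a_i\cdot b_j ,$$
where
$$a_i=\Big(2^{-1/2},\ \big(|\kappa_l|^{1/2}(\sin2x_li,\,-\cos2x_li)\big)_l\Big),\qquad b_j=\Big(2^{-1/2},\ \big(\operatorname{sgn}(\kappa_l)|\kappa_l|^{1/2}(\cos2x_lj,\,\sin2x_lj)\big)_l\Big).$$
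These vectors have squared length $\frac12+\sum_l|\kappa_l|$, and $a_i\cdot b_i=\frac12$. Since $\cot x\le1/x$ on $(0,\pi/2]$,
$$\tfrac12|a_i+b_i|^2=1+\sum_l|\kappa_l|\le1+\frac2\pi\sum_{l\le n/2}\frac1{2l-1}\le L_N . \tag{14}$$

*Step 2: making the factorization triangular.* Apply Gram–Schmidt to $b_n,b_{n-1},\dots,b_1$ in this order. Call the results $v_n,\dots,v_1$, with $v_r=0$ when no new direction appears. Put $\alpha_{ir}=a_i\cdot v_r$ and $\beta_{jr}=b_j\cdot v_r$.

By construction $\beta_{jr}=0$ for $r<j$. Since $a_i$ is orthogonal to every $b_j$ with $j>i$, we also have $\alpha_{ir}=0$ for $r>i$. Thus $M_{ij}=\sum_r\alpha_{ir}\beta_{jr}$, and only dates with $j\le r\le i$ contribute.

*Step 3: the estimate.* Define $B_i\zeta=(w_i^+)^{1/2}\zeta_i$. It takes values in $\mathbb R^d$, or in $L^2(\mathcal F_{i-1};\mathbb R^d)$ for random impact. With $B=(B_i)_i$ we have $\Lambda=\|B^*\|^2$ and $\Lambda_1=\max_r\|\Pi_rB^*\|^2$.

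Take $g=(g_i)_i$ and put $X_i=B_i^*g_i$. Since $B_i$ vanishes on $\{\zeta_i=0\}$, we have $X_i\in E_i$. Use in turn Step 2 with Lemma 1, the inequality $4\langle x,y\rangle\le\|x+y\|^2$, the formula for $\Lambda_1$, and Bessel's inequality with (14):
$$
\begin{aligned}
\|B^*g\|^2=2\sum_{i,j}M_{ij}\langle X_i,X_j\rangle
&=2\sum_r\Big\langle\Pi_r\sum_i\alpha_{ir}X_i,\ \Pi_r\sum_j\beta_{jr}X_j\Big\rangle\\
&\le\tfrac12\sum_r\Big\|\Pi_r\sum_i(\alpha_{ir}+\beta_{ir})X_i\Big\|^2\\
&\le\tfrac12\Lambda_1\sum_i\|g_i\|^2\sum_r(\alpha_{ir}+\beta_{ir})^2\ \le\ L_N\Lambda_1\|g\|^2 .
\end{aligned}
$$
This proves (5). ∎

### A.7. Proof of Proposition 5

Use the discrete time family, with $n=N-1$ and $\rho_a=e^{-c_a}$. Hilbert's inequality says that the matrix $[1/(p+q+1)]_{p,q\ge0}$ has norm at most $\pi$. Folding $\mathbb Z$ onto the non-negative integers gives
$$\big\|\,[1/(|p|+|q|+1)]_{p,q\in\mathbb Z}\,\big\|\le2\pi . \tag{15}$$

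(i) Take for $\rho_a$ and $m_a$ the nodes and weights of the $n$-point Gauss–Legendre rule on $(0,1)$. The weights are positive and the rule is exact up to degree $2n-1$. So $f(k)=1/(k+1)$ for integers $0\le k\le2n-1$.

By (12) and (15), $\Lambda_1\le2\pi$. Testing (12) on the constant vector gives
$$\Lambda\ge\frac1n\sum_{i,j=1}^n\frac1{|i-j|+1}=2\Big(1+\frac1n\Big)\sum_{p=1}^n\frac1p-3\ge2\ln N-3 .$$

(ii) Let $q=\min\{d,\lfloor\log_2n\rfloor\}$ and $\rho_a=1-2^{-a}$. Take $m_a=2^{-a}$ for $a\le q$, and $m_a=0$ otherwise. Then $m_a\rho_a^k\le2\int_{\rho_a}^{\rho_{a+1}}\rho^k\,d\rho$, so $0\le f(k)\le2/(k+1)$. By (15), $\Lambda_1\le4\pi$.

For $a\le q$ and each lag $0\le k<2^{a-1}$, we have $\rho_a^k\ge\frac12$, and at least $n/2$ pairs satisfy $i-j=k$. So each such asset contributes at least $1/8$ to $\frac1n\sum_{i,j}f(|i-j|)$. Hence $\Lambda\ge q/8$. ∎

### A.8. Proof of Proposition 6

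We need a special case of Bernstein's inequality for rational functions (see Borwein and Erdélyi, 1996), and include its proof.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_d\ge0$. Let $P$ be a real odd polynomial of degree at most $2d-1$, with $|P(z)|\le\prod_j(1+\sigma_j^2z^2)$ on $\mathbb R$. Then $P'(0)\le2\sum_j\sigma_j$.*

*Proof.* By increasing the $\sigma_j$ slightly, we may assume that they are positive. Put
$$P_0(z)=\operatorname{Im}\prod_j(1+\mathrm i\sigma_jz)^2=\prod_j(1+\sigma_j^2z^2)\cdot\sin\Big(2\sum_j\arctan\sigma_jz\Big).$$
This is an odd polynomial of degree at most $2d-1$, with $P_0'(0)=2\sum_j\sigma_j$. On $(0,\infty)$ the argument of the sine increases from $0$ to $d\pi$. So the sine takes the values $+1,-1,\dots$ alternately at points $0<z_1<\dots<z_d$.

Suppose $P'(0)>P_0'(0)$, and let $c=P_0'(0)/P'(0)\in(0,1)$. The odd polynomial $P_0-cP$ has the strict sign of $P_0$ at each $z_j$. It is therefore non-zero, with at least $d-1$ positive zeros and $d-1$ negative zeros. It also has a triple zero at the origin. This makes $2d+1$ zeros, more than its degree allows. ∎

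*Lower bound.* Fix $t<T$ and $y\in\mathbb R^d$, and take $\zeta_s=V_{s\vee t}\,y$. Then $\int\dot\zeta^\top\eta\dot\zeta=y^\top V_ty$ and $\mathcal G(\zeta)\ge y^\top V_t\Phi_tV_ty$. Optimizing over $y$ and $t$ gives $\Lambda_*\ge\sigma_1^2$.

*Upper bound.* Let $\zeta_T=0$, $\int\dot\zeta^\top\eta\dot\zeta=1$ and $\mathcal G(\zeta)>0$. The eigenvalues of $V_t\Phi_t$ are non-negative, so for $a\ge0$ we may define
$$R_t=(I+aV_t\Phi_t)^{-1},\qquad X_t=a\Phi_tR_t .$$
The matrix $X_t$ is symmetric and $X_0=0$. Using $\dot V=-\eta^{-1}$, $\dot\Phi=w^+$ and $I-a\Phi RV=R^\top$, we find
$$\dot X=aR^\top w^+R+X\eta^{-1}X .$$
The function $\zeta^\top X\zeta$ vanishes at both ends of $[0,T]$. Hence
$$0=\int_0^T\Big(2\dot\zeta^\top X\zeta+\zeta^\top X\eta^{-1}X\zeta+a\,|(w^+)^{1/2}R\zeta|^2\Big)dt .$$
The first two terms add up to at least $-\dot\zeta^\top\eta\dot\zeta$. Therefore
$$a\int_0^T|(w^+)^{1/2}R\zeta|^2dt\le1\qquad\text{for all }a\ge0. \tag{16}$$

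Let $p(a)\in L^2([0,T];\mathbb R^d)$ be the function $t\mapsto(w_t^+)^{1/2}\operatorname{adj}(I+aV_t\Phi_t)\,\zeta_t$, where $\operatorname{adj}$ is the adjugate. It is a polynomial in $a$ of degree at most $d-1$, and $\|p(0)\|_{L^2}^2=\mathcal G(\zeta)$.

By (6), $0<\det(I+aV_t\Phi_t)\le\prod_j(1+a\sigma_j^2)$ for every $t$. So (16) with $a=z^2$ gives
$$|z|\,\|p(z^2)\|_{L^2}\le\prod_j(1+\sigma_j^2z^2)\qquad(z\in\mathbb R).$$
Apply Lemma 2 to $P(z)=z\,\langle p(z^2),p(0)\rangle_{L^2}/\|p(0)\|_{L^2}$. It yields $\sqrt{\mathcal G(\zeta)}=P'(0)\le2\sum_j\sigma_j$, which proves (7). The remaining claims follow from Proposition 1(ii). ∎

### A.9. Proof of Proposition 7

Choose $\nu\in(0,1)$ with $2\nu\sum_as_a>1$. Let $c_a=\epsilon^a$ and $C_{ab}=2\sqrt{c_ac_b}/(c_a+c_b)$. Since $C\to I$ as $\epsilon\to0$, we can fix $\epsilon$ with $\nu\|C\|<1$. For $\delta>0$ define
$$y_t^a=e^{-c_at},\qquad x_t^a=2\nu s_ac_ae^{c_at},\qquad \eta_t^{-1}=y_ty_t^\top+\delta I,\qquad w_t=x_tx_t^\top,$$
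and let $\theta_t=I+2\int_t^Tw_s\,ds$.

*A profitable round trip.* Take a non-zero $\psi\in C_c^\infty(0,1)$ and put $\varphi(t)=\psi(t/T)$. Define
$$\varphi_a=\prod_{b\ne a}\big(1-c_b^{-1}\partial_t\big)\varphi,\qquad v=\prod_b\big(1-c_b^{-1}\partial_t\big)\varphi,\qquad \zeta_t^a=c_a^{-1}e^{-c_at}\varphi_a(t).$$
Then $\zeta$ is a round trip, $\dot\zeta=-vy$ and $x^\top\zeta=2\nu\sum_as_a\varphi_a$. Since $y^\top\eta y\le1$,
$$\frac{\mathcal G(\zeta)}{\mathcal K(\zeta)}\ge\frac{\int(2\nu\sum_as_a\varphi_a)^2dt}{\int v^2dt}.$$
The right-hand side does not depend on $\delta$. The functions $\varphi_a$ and $v$ differ from $\varphi$ by $O(1/T)$ uniformly, so it tends to $(2\nu\sum_as_a)^2>1$ as $T\to\infty$. Fix $T$ for which it exceeds one.

*The numbers $\sigma_i$.* Let $D_t=\operatorname{diag}(e^{-c_at}/\sqrt{2c_a})$ and $\Sigma=\operatorname{diag}(\nu s_a)$. Extending the ranges of integration to half-lines gives
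$$\int_t^Tyy^\top\preceq D_tCD_t\preceq\|C\|D_t^2,\qquad \Phi_t\preceq D_t^{-1}\Sigma C\Sigma D_t^{-1}\preceq\|C\|\,\Sigma^2D_t^{-2}.$$
The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. So the $i$-th eigenvalue of $(\int_t^Tyy^\top)\Phi_t$ is at most $(\nu\|C\|s_i)^2<s_i^2$.

Finally $V_t=\int_t^Tyy^\top+\delta(T-t)I$. By continuity of eigenvalues, uniformly on $[0,T]$, we have $\sigma_i\le s_i$ for all $i$ when $\delta$ is small. ∎

### A.10. Details for Remark 2

The squared Hankel singular values at time $t$ are the eigenvalues of the product of the reachability Gramian on $[0,t]$ and the observability Gramian on $[t,T]$. Changing state variables by the fundamental matrix of $A$ preserves them and reduces the system to $A=0$.

Reverse time, and take $\zeta=x$, $w=C^\top C$ and $\eta^{-1}=BB^\top+\delta I$. Then $\zeta_T=0$, $\mathcal G(\zeta)=\|y\|_{L^2}^2$ and $\int\dot\zeta^\top\eta\dot\zeta\le\|u\|_{L^2}^2$. As $\delta\to0$, the matrix $V_t\Phi_t$ converges uniformly to the product of the Gramians at time $T-t$. The claim follows from (7). ∎
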